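\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}

\title{Stochastic Choices and Treatment Effects in Two Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When treatment choice is stochastic, an instrumental-variables (IV) estimand weights each person's treatment effect by the change in her treatment probability. De Paula and Tamer (2026) identify these weights, and the mean effect at each weight, from an infinitely long panel. This paper shows that two periods can be enough. If outcome draws in the two periods are independent given the individual's type, the data determine a number $\delta\ge0$, which we call the defect. When $\delta=0$, the distribution of treatment probabilities and the schedule of treatment effects are point identified among all responsive individuals. No monotonicity, rank, completeness or finite-support condition is placed on the competing explanations of the data. For any $\delta$ and any number of periods $T\ge2$, identified sets for averages with H\"older weights of order $\alpha<1$ have width at most a constant times $\min\{\delta,1/T\}^{\alpha}$, and this order cannot be improved. Point identification extends to structural state dependence, with five periods and an unrestricted initial condition.
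\end{abstract}

\section{Introduction}

The meaning of an IV estimate depends on whose treatment effects it averages. With fixed potential treatments and monotonicity, it averages over compliers \citep{imbensangrist1994}. Suppose instead that individual $i$ takes treatment with probability $u_i$ under state $z$ and with probability $v_i$ under state $z'$. Write $P_i=(u_i,v_i)$, let $r_i=v_i-u_i$ be her responsiveness, and let $\Delta_i$ be her mean treatment effect. The Wald estimand is then
\[
\frac{\E[\Delta_i r_i]}{\E[r_i]}
\]
\citep{dinardolee2011,small2017}. To unpack it, one needs the distribution $F_P$ of $P_i$ and the schedules
\[
\gamma(P)=\E[\Delta_i\mid P_i=P],\qquad \beta(r)=\E[\Delta_i\mid r_i=r].
\]

The main panel result of \citet[Proposition~6]{depaulatamer2026} identifies these objects when every individual faces each state infinitely often. With $T$ periods, their result covers $\E[\Delta_i g(P_i)]$ for polynomials $g$ of degree at most $T$ that vanish at $(0,0)$ and $(1,1)$. This leaves out the share of people whom the instrument pushes away from treatment, as well as their average effect. The distinction matters because panels with repeated assignment tend to be short: a subsidy may be offered in two seasons, or a reminder sent a handful of times.

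This paper recovers the same objects from short panels. The starting point is a change of coordinates. Define
\begin{equation}\label{eq:coordinates}
w_{i1}=\frac{u_i+v_i}{2},\qquad w_{i0}=1-w_{i1},\qquad a_{id}=\frac{r_i}{2w_{id}}\in[-1,1],\quad d\in\{0,1\},
\end{equation}
with $0/0=0$. Thus $a_{id}$ measures responsiveness relative to the average probability of being in treatment arm $d$. If $r_i=0$, both coordinates vanish. Otherwise both have the sign of $r_i$, and
\begin{equation}\label{eq:inverse}
w_{i1}=\frac{a_{i0}}{a_{i0}+a_{i1}},\qquad P_i=w_{i1}\,(1-a_{i1},\,1+a_{i1}).
\end{equation}
In particular, responsiveness is the harmonic mean of $a_{i0}$ and $a_{i1}$. People treated twice turn out to be informative about $a_{i1}$, and people untreated twice about $a_{i0}$. Those who switch link the two. Two periods also reveal the mean square of the type-level expectation of a one-period statistic. The data can therefore measure the error made when functions of the outcome stand in for functions of $a_{id}$. That error is the defect $\delta$.

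Using outcomes as measurements of a latent type has a long history. \citet{huiwalter1980} identify two latent classes from two tests given in two populations. \citet{hu2008} and \citet{huschennach2008} diagonalize an operator built from three conditionally independent measurements, and \citet{deaner2023} applies that method to treatment effects. \citet{kasaharashimotsu2009} and \citet{hushum2012} treat dynamic models. Closest in design is \citet{cassagneau2022}, who combine an instrument with repeated wages to identify finitely many types and their treatment effects. \citet{yaoyin2026} use proxies to pass from an IV estimand to a population average. The usual route in this literature is a rank or completeness assumption on the latent model, with uniqueness established among latent models that satisfy it. Here the corresponding condition is a property of the observed distribution, and uniqueness holds over arbitrary type spaces. \citet{vandermeulenscott2019} study a similar form of uniqueness for finite mixtures. They show that linearly independent components are determined among all finite mixtures by four draws, and not in general by three.

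The tools also have precedents. The condition $\delta=0$ is a relative of flatness in the truncated moment problem \citep{curtofialkow1996}. Compressing a multiplication operator to a subspace is the idea behind Gauss quadrature \citep{golubmeurant2010}. The dyadic summation in the appendix follows the one used for operator H\"older estimates by \citet{aleksandrovpeller2010}. \citet{chernozhukovetal2013} study how bounds on average effects shrink with $T$, and \citet{leeweidner2026} build bounds from polynomials in a propensity score. \citet{tiankongvaliant2017} obtain the rate $1/T$ for binomial mixing distributions. The part of our upper bound that depends only on $T$ is a direct adaptation of their approximation argument.

There are three contributions. The first and main one is Proposition~\ref{prop:main}. Under the assumptions of de Paula and Tamer and a moment bound, it gives the exact worst-case rate at which a finite panel approaches their long-panel result. Once outcome draws are independent in two periods, it replaces $1/T$ in that rate by $\min\{\delta,1/T\}$, and it gives point identification when $\delta=0$.

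Second, the paper explains what the defect measures. It vanishes for finitely many types with linearly independent outcome distributions, and in models where $P_i$ has a two-dimensional density and the outcome is scalar. A four-period version vanishes in a Roy model with selection on mean gains. Examples show that neither the second period nor the added assumption can be dropped.

Third, the paper allows choices and outcomes to depend on last period's treatment. Structural state dependence is one of the extensions that de Paula and Tamer leave open. Proposition~\ref{prop:dynamic} identifies the resulting schedule from five periods, again under a condition on the observed distribution.

\section{Types, Choices and Repeated Outcomes}

We observe $(Y_{it},D_{it},Z_{it})$ for $t=1,\dots,T$. The state is $Z_{it}\in\{z,z'\}$, the treatment is $D_{it}=D_{it}(Z_{it})\in\{0,1\}$, and the outcome is $Y_{it}=Y_{it}(D_{it},Z_{it})$. Potential outcomes are integrable. Bold letters denote paths. The first assumption collects Assumptions~3--5 of \citet{depaulatamer2026} for a design with two states.

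\begin{assumption}[Stable kernels with an excluded state]\label{ass:base}
Each individual has a time-invariant type $G_i$ with the following properties.
\begin{itemize}
\item[(i)] Given $G_i$, for every period $t$ and state $\zeta$, $D_{it}(\zeta)$ has mean $p_i(\zeta)$, and $Y_{it}(d,\zeta)$ has law $Q_i(\cdot\mid d)$ with mean $\mu_i(d)$.
\item[(ii)] Given $(G_i,\mathbf Z_i)$, the $D_{it}$ are independent with means $p_i(Z_{it})$.
\item[(iii)] $\E[Y_{it}(d,Z_{it})\mid G_i,\mathbf Z_i,\mathbf D_i]=\mu_i(d)$ whenever the type chooses $d$ with positive probability at $Z_{it}$.
\item[(iv)] $\mathbf Z_i$ is independent of the type and the potential variables, and every path in $\{z,z'\}^T$ has positive probability.
\end{itemize}
\end{assumption}

Put $u_i=p_i(z)$, $v_i=p_i(z')$, $\Delta_i=\mu_i(1)-\mu_i(0)$ and $m_d(P)=\E[\mu_i(d)\mid P_i=P]$. By (iv), reweighting the state paths changes nothing else in the model. We therefore take $\mathbf Z_i$ to be uniform on $\{z,z'\}^T$.

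The researcher chooses observed vectors $S_{i1}$ and $S_{i2}$ whose first coordinates are $Y_{i1}$ and $Y_{i2}$. The leading choice is $S_{it}=Y_{it}$, but further outcomes may be appended. She also chooses a real vector space $\cF$ of functions $f$ with $\E[f(S_{it})^2]<\infty$. It must contain the constant $1$ and the first coordinate, which we denote by $y$.

\begin{assumption}[Unrelated outcome draws in two periods]\label{ass:draws}
For $f\in\cF$ and $d\in\{0,1\}$ there are functions $q_i(f\mid d)$ of the type, with $q_i(1\mid d)=1$, such that for all $f,g\in\cF$,
\[
\E[f(S_{i1})g(S_{i2})\mid G_i,Z_{i1},Z_{i2},D_{i1},D_{i2}]=q_i(f\mid D_{i1})\,q_i(g\mid D_{i2}).
\]
\end{assumption}

With $S_{it}=Y_{it}$, this holds for every $\cF$ if each of the two outcomes is a fresh draw from $Q_i(\cdot\mid D_{it})$. For $\cF=\operatorname{span}\{1,y\}$, it asks only that the two outcome shocks be conditionally uncorrelated. It does not restrict the distribution of types.

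A \emph{structure} is a joint law of the type and the potential variables, on any type space, that satisfies the assumptions in force for the chosen $(S,\cF)$. Two structures are \emph{equivalent} if they give the same law of the observed path. Identified sets range over all structures equivalent to the true one. From now on we mostly omit the index $i$.

\section{What Two Periods Identify}

\subsection{The Defect: An Observable Measure of Missing Information}

Let $C_t=1$ if $(Z_t,D_t)$ equals $(z',1)$ or $(z,0)$, and let $C_t=-1$ otherwise. In the notation of \eqref{eq:coordinates},
\[
\Pr(D_t=d\mid G)=w_d,\qquad \E[\1\{D_t=d\}C_t\mid G]=r/2=a_dw_d .
\]
Let $L^2$ be the space of square-integrable functions of the type. Define a linear map $J_d:\cF\to L^2$ by
\[
J_df=\E[\1\{D_1=d\}f(S_1)\mid G]=w_d\,q(f\mid d).
\]
Thus $J_d1=w_d$ and $J_dy=w_d\mu(d)$. The pairs $(Z_1,D_1)$ and $(Z_2,D_2)$ are independent given $G$. Assumption~\ref{ass:draws} therefore gives, for $d,d',j,k\in\{0,1\}$,
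\begin{equation}\label{eq:gram}
\E\big[\1\{D_1=d,D_2=d'\}\,C_1^jC_2^k\,f(S_1)g(S_2)\big]
=\E\big[(a_d^jJ_df)(a_{d'}^kJ_{d'}g)\big].
\end{equation}
The left side is observed. Hence so are the bilinear forms
\begin{equation}\label{eq:forms}
M_d^n(f,g)=\E[a_d^n\,J_df\,J_dg]\quad(n=0,1,2),\qquad N(f,g)=\E[J_1f\,J_0g].
\end{equation}

Let $\cH_d$ be the Hilbert space obtained from $(\cF,M_d^0)$ by factoring out null vectors and completing. We complexify it when complex scalars appear. Since $|a_d|\le1$, the forms $M_d^1$ and $M_d^2$ are represented on $\cH_d$ by self-adjoint operators $A_d$ and $B_d$ of norm at most one. By Cauchy--Schwarz, $N$ extends continuously to $\cH_1\times\cH_0$. All these objects depend only on the observed law.

\begin{definition}[Defect]\label{def:defect}
The defect is the number $\delta\ge0$ given by
\[
\delta^2=\max_{d\in\{0,1\}}\ \max_{f\in\{1,y\}}\ \sup_{s\in\R}\
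\big\langle e^{\mathrm isA_d}f,\ (B_d-A_d^2)\,e^{\mathrm isA_d}f\big\rangle_{\cH_d}.
\]
\end{definition}

If $\cF$ has finite dimension, the $M_d^n$ are matrices of moments. After null vectors are removed, $A_d=(M_d^0)^{-1}M_d^1$ and $B_d=(M_d^0)^{-1}M_d^2$. The difference $B_d-A_d^2$ plays the role of a residual variance, as the next lemma shows.

\begin{lemma}[Latent meaning of the defect]\label{lem:defect}
Fix a structure satisfying Assumptions~\ref{ass:base} and~\ref{ass:draws}. The map $J_d$ extends to an isometry from $\cH_d$ onto the closure $L_d$ of $J_d\cF$ in $L^2$. Put $K_d=a_dJ_d-J_dA_d$. Then $K_d^*K_d=B_d-A_d^2$ and $\|K_d\|\le1$, and
\begin{equation}\label{eq:defect}
\delta=\max_{d}\max_{f\in\{1,y\}}\sup_s\|K_de^{\mathrm isA_d}f\|.
\end{equation}
Moreover, the following are equivalent:
\begin{itemize}
\item[(i)] $\delta=0$;
\item[(ii)] $J_dA_d^nf=a_d^nJ_df$ for all $n\ge1$, $d\in\{0,1\}$ and $f\in\{1,y\}$;
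\item[(iii)] $a_d^nJ_df\in L_d$ for all such $n$, $d$ and $f$.
\end{itemize}
\end{lemma}

\begin{proof}
Omit $d$. By \eqref{eq:forms}, $J$ is an isometry, $A=J^*aJ$ and $B=J^*a^2J$. Thus $K=(I-JJ^*)aJ$, where $JJ^*$ is the orthogonal projection onto $L$. This gives $\|K\|\le1$, $K^*K=B-A^2$ and \eqref{eq:defect}.

By the power series of the exponential, (i) holds exactly when $KA^nf=0$ for all $n\ge0$, in both arms and for both $f$. This says that $JA^{n+1}f=aJA^nf$, which yields (ii). Clearly (ii) implies (iii). Now assume (iii), and suppose that $JA^nf=a^nJf$, as is true for $n=0$. Then $KA^nf=(I-JJ^*)a^{n+1}Jf=0$, so $JA^{n+1}f=a^{n+1}Jf$. Induction gives (i).
\end{proof}

Condition (iii) concerns latent quantities, whereas (i) concerns the data. So if (iii) holds in one structure, it holds in every equivalent structure. This is why no rank condition has to be imposed on the alternatives.

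\subsection{The Treatment-Effect Schedule in a Finite Panel}

To describe partial identification, consider the averages
\begin{equation}\label{eq:targets}
\E[r\,h(P)]\qquad\text{and}\qquad \E[\Delta\,r\,h(P)].
\end{equation}
For $h=1$ they are the first stage and the reduced form. Other choices of $h$ show which individuals contribute to each. For $0<\alpha\le1$, let $\cW_\alpha$ be the set of Borel functions $h:[0,1]^2\to[-1,1]$ such that
\[
|h(P)-h(P')|\le|P-P'|_\infty^\alpha
\]
whenever $P$ and $P'$ lie strictly on the same side of the diagonal $\{r=0\}$. Jumps across the diagonal are allowed. The class therefore covers the numerators and denominators of
\[
\theta^{\pm}=\frac{\E[\Delta\,r\,\1\{\pm r>0\}]}{\E[r\,\1\{\pm r>0\}]},
\]
the weighted effects among those drawn into treatment and those pushed out of it.

Let $R_{\alpha,T}$ be the supremum, over $h\in\cW_\alpha$ and both averages in \eqref{eq:targets}, of the diameter of the identified set. In defining $R_{\alpha,T}$, and only there, we require all structures to satisfy $\E[\mu(d)^2]\le1$ for $d=0,1$. For outcomes with known bounds this is a choice of units. By \eqref{eq:defect}, it implies $\delta\le1$. Below, $C$ denotes an absolute constant and $C_\alpha$ a constant that depends only on $\alpha$.

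\begin{proposition}[Identification of the schedule from $T\ge2$ periods]\label{prop:main}
Suppose Assumption~\ref{ass:base} holds and $T\ge2$.
\begin{itemize}
\item[(a)] (\emph{Point identification.}) If Assumption~\ref{ass:draws} holds and $\delta=0$, the moments \eqref{eq:gram} identify the restriction of $F_P$ to $\{r\ne0\}$. They identify $m_0$, $m_1$ and $\gamma$ at $F_P$-almost every point of that set, and $\beta(r)$ at almost every $r\ne0$ under the law of $r$.
\item[(b)] (\emph{Width of the identified set.}) Under Assumption~\ref{ass:base} alone, $R_{\alpha,T}\le CT^{-\alpha}$ for $0<\alpha\le1$. If Assumption~\ref{ass:draws} is also maintained, then
\[
R_{\alpha,T}\le C_\alpha\min\{\delta,1/T\}^{\alpha}\quad(0<\alpha<1),
\qquad
R_{1,T}\le C\min\{\delta\log(e/\delta),\,1/T\},
\]
where $\delta\log(e/\delta)$ is read as zero at $\delta=0$.
\item[(c)] (\emph{Sharpness.}) Take $S_t=Y_t$. For every $T\ge2$ and $\bar\delta\in(0,1]$, there is an observed law with binary outcomes and $\delta\le\bar\delta$ for which, under both assumptions,
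\[
R_{\alpha,T}\ge\tfrac1{128}\min\{\bar\delta,1/T\}^{\alpha}\qquad(0<\alpha\le1).
\]
This remains true if $F_P$ is known.
\end{itemize}
\end{proposition}

\begin{proof}
For $f,g\in\{1,y\}$, define a finite signed measure on $[-1,1]^2$ by
\begin{equation}\label{eq:rho}
\rho_{f,g}(U)=\E\big[J_1f\,J_0g\,\1\{(a_1,a_0)\in U\}\big].
\end{equation}

\emph{Part (a).} By Lemma~\ref{lem:defect}(ii), in every equivalent structure,
\[
\int a_1^j\,a_0^k\,d\rho_{f,g}=N(A_1^jf,\,A_0^kg)\qquad\text{for all }j,k\ge0.
\]
The right side is observed. Polynomials are dense in the continuous functions on the square, so $\rho_{f,g}$ is identified. Away from the origin, \eqref{eq:inverse} expresses $P$ and $w_0w_1>0$ as known functions of $a=(a_1,a_0)$. For a Borel set $U\subset\{r\ne0\}$,
\[
\Pr(P\in U)=\int_{a\ne0}\frac{\1\{P(a)\in U\}}{w_0(a)w_1(a)}\,d\rho_{1,1}(a).
\]
The same integral against $\rho_{y,1}$ equals $\E[\mu(1)\1\{P\in U\}]$, and against $\rho_{1,y}$ it equals $\E[\mu(0)\1\{P\in U\}]$. Taking densities with respect to $F_P$ gives $m_1$, $m_0$ and $\gamma$. Conditioning on $r$ gives $\beta$.

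\emph{Part (b).} Let $1\le n=j+k\le T$, and condition on a path with $j$ visits to $z$ and $k$ visits to $z'$ in the first $n$ periods. The means of
\[
\prod_{t\le n}D_t,\qquad Y_1\prod_{t\le n}D_t,\qquad Y_1\prod_{t\le n}(1-D_t)
\]
are $\E[u^jv^k]$, $\E[\mu(1)u^jv^k]$ and $\E[\mu(0)(1-u)^j(1-v)^k]$. Hence $\E[g(P)]$ and $\E[\Delta g(P)]$ are identified for every polynomial $g$ of degree at most $T$ with $g(0,0)=g(1,1)=0$. This is the finite-$T$ result of de Paula and Tamer.

For $h\in\cW_\alpha$, the function $rh(P)$ is $\alpha$-H\"older on the whole square with constant $3$. Indeed, on one side of the diagonal its increment is at most $|r-r'|+|P-P'|_\infty^\alpha$. Otherwise the increment is at most $|r|+|r'|=|r-r'|$.

Jackson's theorem states that a function on the square with $\alpha$-H\"older constant $L$ is uniformly within $CLT^{-\alpha}$ of a polynomial of total degree at most $T$ \citep[Section~5.3]{timan1963}. Let $g$ be such a polynomial for $rh$, and subtract $g(0,0)w_0+g(1,1)w_1$ from it. The result vanishes at both corners. Since $rh$ also vanishes there, the error at most doubles. Because $\E|\Delta|\le2$, it follows that $R_{\alpha,T}\le CT^{-\alpha}$.

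The bounds in terms of $\delta$ follow from (a) when $\delta=0$. They are proved in Appendix~\ref{app:bound} when $\delta>0$.

\emph{Part (c).} Let $\varepsilon=\min\{\bar\delta,1/T\}$. The Jackson kernel
\[
\Gamma(\phi)=c_T\left(\frac{\sin(T\phi/2)}{\sin(\phi/2)}\right)^4,\qquad c_T=\frac{3}{T(2T^2+1)},
\]
is an even, nonnegative trigonometric polynomial of degree $2T-2$. Its average over the circle is one, and $\Gamma(0)\ge T$. Also,
\[
\Gamma(\phi)\sin^2\phi\le4c_T\,\frac{\sin^2(T\phi/2)}{\sin^2(\phi/2)},
\]
so the average of the left side is at most $4c_TT\le6/T^2$.

Put $\phi_j=\pi j/(4T)$ for $0\le j<8T$. Let $F_+$ assign mass $\Gamma(\phi_j)/(4T)$ to the point
\[
x_j=\tfrac12+\tfrac14\varepsilon T\sin\phi_j\in[\tfrac14,\tfrac34]
\]
for each even $j$. Define $F_-$ in the same way using odd $j$. Averaging over $4T$ equally spaced angles is exact for trigonometric polynomials of degree below $4T$. Thus $F_+$ and $F_-$ are probability laws with the same first $T$ moments. Their mean is $1/2$ and their variance is at most $\varepsilon^2$. The law $F_+$ has mass at least $1/4$ at $1/2$. For odd $j$ we have $|\sin\phi_j|\ge1/(2T)$, so $F_-$ is supported on $\{|x-1/2|\ge\varepsilon/8\}$. The two supports are disjoint, because $\sin\phi_j=\sin\phi_k$ forces $j$ and $k$ to have the same parity.

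Give everyone $w_1=1/2$, so that $a_0=a_1=r$. Split the population into two equal groups, with $Y_t(d)=d$ in the first and $Y_t(d)=1-d$ in the second. In one structure, $r$ has law $F_+$ in the first group and $F_-$ in the second. In the other structure, exchange $F_+$ and $F_-$. Both satisfy Assumptions~\ref{ass:base} and~\ref{ass:draws}, and they share $F_P$. They are equivalent, because within a group the probability of each observed path is a polynomial in $r$ of degree at most $T$.

Here $L_d$ consists of the functions of the group, and $A_d=I/2$. Since $|J_df|\le1/2$ for $f\in\{1,y\}$, formula \eqref{eq:defect} gives $\delta\le\frac12\sqrt{\Var(r)}\le\bar\delta$. The function
\[
h(P)=\tfrac12\big(\varepsilon/8-|r-\tfrac12|\big)_+^{\alpha}
\]
belongs to $\cW_\alpha$. In the first structure, $\E[\Delta rh(P)]\ge(\varepsilon/8)^\alpha/32$. In the second, this average has the same size and the opposite sign. The difference is at least $\varepsilon^\alpha/128$.
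\end{proof}

Letting $T\to\infty$ in the first bound of part (b) recovers the long-panel identification of $\beta$, under the moment bound. Part (c) with $\bar\delta=1$ shows that the rate $T^{-\alpha}$ is exact. The second bound says that, in terms of worst-case width, two periods with defect $\delta$ do as well as about $1/\delta$ periods with uninformative outcomes.

\begin{corollary}[Further objects identified at zero defect]\label{cor:further}
Maintain the conditions of Proposition~\ref{prop:main}(a).
\begin{itemize}
\item[(a)] The law of $r$ is identified, including $\Pr(r<0)$. So are $\theta^+$, $\theta^-$ and $\E[\Delta\mid r\ne0]$, whenever they are defined.
\item[(b)] The number $\E[w_0w_1\1\{r=0\}]$ is identified. If it is zero, then all of $F_P$ is identified, as are $m_1$ away from $(0,0)$ and $m_0$ away from $(1,1)$.
\item[(c)] Suppose $S_t=Y_t$, outcomes are bounded and $T\ge3$. Suppose also that, given $(G,\mathbf Z,\mathbf D)$, the first three outcomes are independent draws from $Q(\cdot\mid D_t)$. Then $\Var(\mu(d)\mid P)$ and $\Var(\Delta\mid P)$ are identified on $\{r\ne0\}$.
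\end{itemize}
\end{corollary}

\begin{proof}
Part (a) is immediate. The number in (b) is $\rho_{1,1}(\{0\})$. If it vanishes, the diagonal carries mass only at its two corners. Subtract the off-diagonal contributions from $\E[D_1]=\E[w_1]$ and $\E[D_1Y_1]=\E[w_1\mu(1)]$. This gives the mass at $(1,1)$ and, if that mass is positive, $m_1(1,1)$. The other corner is symmetric.

For (c), the form
\[
\E[D_1(1-D_2)f(Y_1)g(Y_2)\1\{D_3=d\}Y_3]=\E[J_1f\,J_0g\,w_d\mu(d)]
\]
is observed and extends continuously to $\cH_1\times\cH_0$. Evaluate it at $(A_1^jy,A_0^k1)$ if $d=1$, and at $(A_1^j1,A_0^ky)$ if $d=0$. This yields $\E[a_1^ja_0^kw_0w_1w_d\mu(d)^2]$ for all $j$ and $k$. As in the proof of Proposition~\ref{prop:main}(a), these moments identify $\E[\mu(d)^2\mid P]$ off the diagonal. The measure $\rho_{y,y}$ supplies $\E[\mu(0)\mu(1)\mid P]$.
\end{proof}

Part (b) reproduces the entire long-panel conclusion of \citet[Proposition~6(b)]{depaulatamer2026}. Part (c) isolates the between-type variance of mean outcomes among responsive individuals, which their results do not address.

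\section{Interpreting the Defect}

\subsection{Outcome Kernels as Measurements of Responsiveness}

Call a measurable family of laws $\{Q_\xi\}$ \emph{linearly independent} if $\int Q_\xi\,\nu(d\xi)=0$ implies $\nu=0$ for every finite signed measure $\nu$. For a finite family this is the usual notion. A location family has this property if the characteristic function of the error is nonzero on a dense set, as one sees by taking Fourier transforms. Normal errors and bounded errors both qualify.

\begin{proposition}[The defect as a prediction error]\label{prop:meaning}
Suppose Assumption~\ref{ass:base} holds and $\E[Y_t^2]<\infty$. Let $\tilde Y_t$ be a vector of period-$t$ outcomes with first coordinate $Y_t$. Suppose that, given $(G,\mathbf Z,\mathbf D)$, the $\tilde Y_t$ are independent, with law $Q_{d,\xi_d}$ when $D_t=d$. Here $\xi_d$ is a function of the type, and each of the two families is linearly independent. Let $\cF$ be spanned by $y$ and the bounded Borel functions.
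\begin{itemize}
\item[(a)] With $S_t=\tilde Y_t$, Assumption~\ref{ass:draws} holds and
\[
\delta=\max_{d}\max_{f\in\{1,y\}}\|(a_d-\bar a_d)J_df\|,
\qquad
\bar a_d=\frac{\E[w_d^2a_d\mid\xi_d]}{\E[w_d^2\mid\xi_d]}.
\]
Thus $\delta=0$ if and only if, for each $d$, $a_d$ agrees almost surely with a function of $\xi_d$ on $\{w_d>0\}$.
\item[(b)] Suppose $T\ge4$ and $P$ is a function of the pair $(\xi_0,\xi_1)$. With $S_t=(\tilde Y_t,D_{t+2},\tilde Y_{t+2})$ for $t=1,2$, Assumption~\ref{ass:draws} holds and $\delta=0$.
\end{itemize}
\end{proposition}

\begin{proof}
Since the state path is uniform, periods are independent and identically distributed given the type. The law of $\tilde Y_t$ given $(G,Z_t,D_t)$ does not involve $Z_t$. This gives Assumption~\ref{ass:draws} in both cases.

For (a), consider the closed subspace of $L^2$ formed by the variables $w_d\psi(\xi_d)$. It contains $L_d$. Suppose one of its elements is orthogonal to $L_d$. The finite signed measure $\nu(\cdot)=\E[w_d^2\psi(\xi_d)\1\{\xi_d\in\cdot\}]$ then satisfies $\int Q_{d,\xi}\,\nu(d\xi)=0$. Its total variation $\E[w_d^2|\psi(\xi_d)|]$ is therefore zero, and so is the element. Hence the subspace equals $L_d$.

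The projection of $a_dw_d\psi(\xi_d)$ onto $L_d$ is $\bar a_dw_d\psi(\xi_d)$. Thus $J_dA_d=\bar a_dJ_d$, and
\[
K_de^{\mathrm isA_d}f=(a_d-\bar a_d)\,e^{\mathrm is\bar a_d}J_df.
\]
Formula \eqref{eq:defect} completes the proof of (a).

For (b), the product family $Q_{1,\xi_1}\otimes Q_{0,\xi_0}$ is linearly independent, by an argument of \citet{teicher1967}. To see this, suppose $\int Q_{1,\xi_1}(U)Q_{0,\xi_0}(V)\,d\nu=0$ for all sets $U$ and $V$. Independence of the first family gives $\int\1\{\xi_1\in U'\}Q_{0,\xi_0}(V)\,d\nu=0$ for all $U'$ and $V$. Independence of the second then shows that $\nu$ vanishes on rectangles.

Now apply $J_d$ to $f(\tilde Y_1)\1\{D_3=1-d\}g(\tilde Y_3)$, with $f$ and $g$ bounded. The result is
\[
w_0w_1\int f\,dQ_{d,\xi_d}\int g\,dQ_{1-d,\xi_{1-d}}.
\]
By the orthogonality argument used in (a), the closed span of these variables consists of all square-integrable functions of $(\xi_0,\xi_1)$ that vanish on $\{w_0w_1=0\}$. On that set $a_d=0$. So the span contains $a_d^nJ_d1$ and $a_d^nJ_dy$ for every $n\ge1$, and Lemma~\ref{lem:defect}(iii) applies.
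\end{proof}

When $|\mu(d)|\le1$, part (a) reads
\[
\delta^2=\max_d\ \min_\psi\ \E\big[\{r/2-w_d\psi(\xi_d)\}^2\big].
\]
The defect is then a weighted root mean squared error for predicting relative responsiveness from the individual's outcome \emph{distribution}. It does not depend on how noisy a single outcome draw is.

Three cases illustrate the proposition. First, with finitely many types whose outcome laws are linearly independent in each arm, two periods suffice, however many types there are. Second, let $(a_1,a_0)$ have any density on $(0,1)^2$, and let $Y_t(d)$ be a bounded one-to-one function of $a_d$ plus normal noise. Then $P$ has a two-dimensional density and two periods suffice, although each outcome kernel reflects only one coordinate of the type. Third, let $Y_t(d)$ be $\mu(d)$ plus normal noise, and let the choice probabilities be arbitrary functions of the mean gain $\Delta$. In this Roy model, four periods suffice. The researcher need not know which case applies, or the law of the noise, because $\delta=0$ is a property of the observed distribution.

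\subsection{What Cannot Be Dropped}

\begin{proposition}[Limits of point identification]\label{prop:limits}
Take $S_t=Y_t$, and let $\cF$ be as in Proposition~\ref{prop:meaning}.
\begin{itemize}
\item[(a)] One period does not identify $F_P$ or $\beta$, even among structures with $r>0$ whose two-period defect is zero.
\item[(b)] For every $T\ge2$, there is a structure that satisfies both assumptions, with $\delta=0$ and $r>0$, and an equivalent structure that satisfies Assumption~\ref{ass:base}, such that their laws of $r$ are mutually singular.
\item[(c)] For every $T\ge2$, both assumptions and $\delta=0$ do not identify $\gamma$ on the interior of the diagonal.
\end{itemize}
\end{proposition}

\begin{proof}
For (a), fix $b,c\in(0,1/2)$. Take two equally likely types $\sigma=\pm1$, with $w_1=1/2$ and $r=1/2+\sigma b$. Outcomes are independent binary draws, with $\mu(1)=1/2+\sigma c$ and $\mu(0)=1/2-\sigma c$. Proposition~\ref{prop:meaning}(a) gives $\delta=0$. The one-period law depends only on $\E[r]$, $\E[\mu(d)]$ and $\E[r\mu(d)]$, and hence only on the product $bc$.

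For (b), use $F_\pm$ from the proof of Proposition~\ref{prop:main}(c). Given $r$, let $V_1,\dots,V_T$ be independent Bernoulli variables with mean $(1+r)/2$. Set $D_t(z')=V_t$ and $D_t(z)=1-V_t$. Let the $\eta_t$ be independent fair signs. In the first structure, $r\sim F_+$ and $Y_t(d)=d+r\eta_t$. Different types have outcome laws with disjoint supports, so $\delta=0$.

In the second structure, $r\sim F_-$. The law of $\mathbf V$ is unchanged, since the first $T$ moments agree. Draw $\tilde r$ from the first structure's conditional law of $r$ given $\mathbf V$, and set $Y_t(d)=d+\tilde r\eta_t$. The observed law is unchanged. Given $r$, the outcome law is the same in every period and state, and the shocks have mean zero given all choices. Hence Assumption~\ref{ass:base} holds with type $r$.

For (c), repeat the two-group construction of Proposition~\ref{prop:main}(c) with $P=(x,x)$ and $x\sim F_\pm$. Now $a_0=a_1=0$, so $\delta=0$. The two equivalent structures have opposite, nonzero values of $\gamma$ at every support point.
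\end{proof}

The individuals in part (c) receive zero weight in the Wald estimand, so their effects are not needed to interpret it.

\section{Repeated Choices with State Dependence}

\subsection{Setup and Identification}

We now observe an initial treatment $D_0$, followed by $(Z_t,D_t,Y_t)$ for $t=1,\dots,4$. Outcomes are bounded, and $\cF$ is a space of bounded functions of the outcome that contains $1$ and $y$.

\begin{assumption}[Lagged treatment in choices and outcomes]\label{ass:dynamic}
The state path is independent of $(G,D_0)$ and has full support. Given the type, the state path and all earlier treatments and outcomes, $D_t$ has mean $p(Z_t\mid D_{t-1})$. Given these variables and $D_t$, the outcome $Y_t$ has law $Q(\cdot\mid D_{t-1},D_t)$ with mean $\mu(D_{t-1},D_t)$. The kernels $p$ and $Q$ are functions of the type.
\end{assumption}

The joint law of $(G,D_0)$ is unrestricted. Each individual now has four choice probabilities, which we collect in $\mathbf P$. She has two measures of responsiveness, $r^{(c)}=p(z'\mid c)-p(z\mid c)$ for $c=0,1$.

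As before, reweight the state path to be uniform. Fix $j$ with $\Pr(D_0=j)>0$, put $k=1-j$, and write $\E_j$ for expectation given $D_0=j$. For a transition $e=cd$ from $c$ to $d$, define $w_e$ and $a_e$ as $w_d$ and $a_d$ in \eqref{eq:coordinates}, using $p(\cdot\mid c)$. Let $J_ef=w_e\int f\,dQ(\cdot\mid c,d)$. For a treatment path that starts at $j$ and makes transitions $e_1,\dots,e_n$, successive conditioning gives
\begin{equation}\label{eq:dynamic}
\E_j\Big[\1\{\text{path}\}\prod_{t=1}^nC_t^{b_t}f_t(Y_t)\Big]
=\E_j\Big[\prod_{t=1}^na_{e_t}^{b_t}J_{e_t}f_t\Big],\qquad b_t\in\{0,1\}.
\end{equation}
Each transition occurs twice along the path listed below.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Transition $e$ & $jj$ & $jk$ & $kj$ & $kk$\\
\midrule
Path & $jjj$ & $jkjk$ & $jkjkj$ & $jkkk$\\
Weight $\lambda_e$ of the other transitions & $1$ & $w_{kj}$ & $w_{jk}^2$ & $w_{jk}$\\
\bottomrule
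\end{tabular}
\end{center}
Set $f_t=1$ and $b_t=0$ at the other transitions. Then \eqref{eq:dynamic} shows that
\[
M_e^n(f,g)=\E_j[\lambda_e\,a_e^n\,J_ef\,J_eg],\qquad n=0,1,2,
\]
are observed. Construct $\cH_e$, $A_e$ and $B_e$ from these forms. Let $\delta^{(j)}$ be the defect of Definition~\ref{def:defect}, with the maximum taken over the four transitions.

\begin{proposition}[Five periods under state dependence]\label{prop:dynamic}
Suppose Assumption~\ref{ass:dynamic} holds and $\delta^{(j)}=0$. On the set $\{r^{(0)}r^{(1)}\ne0\}$, the law of $\mathbf P$ given $D_0=j$ is identified. The four schedules $\E_j[\mu(c,d)\mid\mathbf P]$ are identified almost everywhere on that set.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:defect} uses only the representation of the three forms. It therefore applies to the isometry $\sqrt{\lambda_e}\,J_e$. Fix integers $n_e\ge0$ and functions $f_e\in\{1,y\}$. Choose $f_{e,m}\in\cF$ converging to $A_e^{n_e}f_e$ in $\cH_e$. This choice depends only on the observed law. In every equivalent structure,
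\begin{equation}\label{eq:limit}
\sqrt{\lambda_e}\,\big(J_ef_{e,m}-a_e^{n_e}J_ef_e\big)\longrightarrow0\quad\text{in mean square given }D_0=j.
\end{equation}

The path $jjkkj$ makes each transition once. By \eqref{eq:dynamic}, $\E_j[\prod_eJ_ef_{e,m_e}]$ is observed. Send the four indices $m_e$ to infinity one at a time. Each factor that is held fixed, whether before or after its own limit, is bounded by a constant times its own $w$. The table shows that
\[
\prod_{e'\ne e}w_{e'}\le\sqrt{\lambda_e}\qquad\text{for each }e.
\]
So \eqref{eq:limit} justifies each passage to the limit. We have therefore identified
\[
\E_j\Big[\prod_ea_e^{n_e}J_ef_e\Big]\qquad\text{for all }(n_e).
\]

Let $W=\prod_ew_e$. With all $f_e=1$, these moments determine the measure $\E_j[W\1\{(a_e)\in\cdot\}]$ on $[-1,1]^4$. With $f_{cd}=y$ and the other functions equal to one, they determine the same measure with $W\mu(c,d)$ in place of $W$. Where $r^{(0)}r^{(1)}\ne0$, applying \eqref{eq:inverse} for each $c$ expresses $\mathbf P$ and $W>0$ as known functions of $(a_e)$. Divide by $W$ and conclude as in Proposition~\ref{prop:main}(a).
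\end{proof}

The proof of Proposition~\ref{prop:meaning}(a) applies here with $\sqrt{\lambda_e}\,w_e$ in place of $w_d$. Thus, when $\cF$ contains all bounded Borel functions, $\delta^{(j)}=0$ whenever each $a_e$ is a function of the index of a linearly independent family of outcome laws for transition $e$. Among individuals who are responsive after both lagged treatments, the proposition recovers the distribution of the state dependence $p(z\mid1)-p(z\mid0)$. It also recovers the mean effects of current and lagged treatment at each value of $\mathbf P$.

\subsection{Discussion: The Scope of the Results}

Point identification from a short panel has a price. Assumption~\ref{ass:draws} is additional to the model of de Paula and Tamer, and Proposition~\ref{prop:limits}(b) shows that the data cannot confirm it. The condition $\delta=0$ is also substantive. In the setting of Proposition~\ref{prop:meaning}(a), it fails when people with the same outcome kernel differ in relative responsiveness. Proposition~\ref{prop:main}(b) then bounds the resulting loss.

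Three questions are not settled here. For $\alpha=1$, the upper and lower bounds in terms of $\delta$ differ by a logarithm. The results concern population distributions, so no test of $\delta=0$ or sampling rate is claimed. Finally, Proposition~\ref{prop:dynamic} does not cover serially correlated choice shocks or types that change over time.

\section{Conclusion}

The weights behind an IV estimand under stochastic choice can be learned without observing any individual for long. With independent outcome draws, two periods reveal a defect that bounds the remaining ambiguity. When the defect is zero, the distribution of responsiveness and the treatment-effect schedule are identified among responsive individuals. When it is positive, the worst-case ambiguity is governed by the smaller of the defect and $1/T$. The same construction gives point identification under state dependence with five periods.

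\appendix

\section{Bounding the Identified Set by the Defect}\label{app:bound}

This appendix completes the proof of Proposition~\ref{prop:main}(b) for $0<\delta\le1$. Fix $f,g\in\{1,y\}$ and two equivalent structures with $\E[\mu(d)^2]\le1$. Let $\nu$ be the difference between their measures $\rho_{f,g}$ in \eqref{eq:rho}. Since $\|J_1f\|\le1$ and $\|J_0g\|\le1$, the total variation of $\nu$ is at most $2$. For a function $\chi$ on $\R$, write $\chi_\ell(x)=\ell^{-1}\chi(x/\ell)$ and $\chi^{\otimes2}(x_1,x_0)=\chi(x_1)\chi(x_0)$. Let $k(x)=1/\{\pi(1+x^2)\}$ be the Cauchy density.

\begin{lemma}[Agreement after smoothing]\label{lem:smooth}
For every $\ell>0$, $\ \|\nu*k_\ell^{\otimes2}\|_{L^1(\R^2)}\le6\delta/\ell$.
\end{lemma}

\begin{proof}
The claim is trivial for $\ell<\delta$, so assume $\ell\ge\delta$. Work in either structure, with arm $1$ and the function $f$, and omit the subscript. Define
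\[
\eta(x)=Jk_\ell(A-x)f-k_\ell(a-x)Jf .
\]
This is a continuous map from $\R$ into $L^2$, so it has a jointly measurable version. Put $\omega=x+\mathrm i\ell$. From $aJ=JA+K$ we obtain
\[
J(A-\omega)^{-1}f-(a-\omega)^{-1}Jf=(a-\omega)^{-1}K(A-\omega)^{-1}f .
\]
Since $J$, $A$ and $f$ are real, the imaginary part of the left side is $\pi\eta(x)$. For each type, $\int|a-\omega|^{-2}dx=\pi/\ell$. Applying Cauchy--Schwarz in $x$ and then taking expectations gives
\[
\E\Big[\Big(\int|\eta(x)|\,dx\Big)^2\Big]\le\frac1{\pi\ell}\int\|K(A-\omega)^{-1}f\|^2dx .
\]
Next, $(A-\omega)^{-1}=\mathrm i\int_0^\infty e^{\mathrm isx}e^{-\ell s}e^{-\mathrm isA}\,ds$. Plancherel's identity for Hilbert-valued functions and \eqref{eq:defect} give
\[
\int\|K(A-\omega)^{-1}f\|^2dx=2\pi\int_0^\infty e^{-2\ell s}\|Ke^{-\mathrm isA}f\|^2ds\le\frac{\pi\delta^2}{\ell}.
\]
Hence $X_1=\int|\eta(x)|\,dx$ has $L^2$ norm at most $\delta/\ell$. The same holds for the variable $X_0$ built from arm $0$ and the function $g$.

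Now compare the two functions
\begin{align*}
(\rho_{f,g}*k_\ell^{\otimes2})(x_1,x_0)&=\E\big[k_\ell(a_1-x_1)J_1f\ k_\ell(a_0-x_0)J_0g\big],\\
\hat\rho(x_1,x_0)&=N\big(k_\ell(A_1-x_1)f,\ k_\ell(A_0-x_0)g\big).
\end{align*}
Expand the second using the definition of $\eta$ in each arm. Since $\int k_\ell=1$, the $L^1$ distance between the two functions is at most
\[
\E\big[X_1|J_0g|+|J_1f|X_0+X_1X_0\big]\le2\delta/\ell+\delta^2/\ell^2\le3\delta/\ell .
\]
The function $\hat\rho$ depends only on the observed law. The triangle inequality across the two structures finishes the proof.
\end{proof}

\begin{lemma}[Removing the smoothing]\label{lem:holder}
Let $\Phi:\R^2\to\R$ have supremum norm and $\alpha$-H\"older constant at most $L$. Then $|\int\Phi\,d\nu|\le C_\alpha L\delta^\alpha$ if $\alpha<1$, and $|\int\Phi\,d\nu|\le CL\delta\log(e/\delta)$ if $\alpha=1$.
\end{lemma}

\begin{proof}
Fix a real, even Schwartz function $\chi$ with integral one whose Fourier transform is supported in $[-1,1]$. Put $\Phi_j=\Phi*\chi_{2^{-j}}^{\otimes2}$, so that $\|\Phi-\Phi_j\|_\infty\le CL2^{-j\alpha}$. Let $\Psi_0=\Phi_0$, and $\Psi_j=\Phi_j-\Phi_{j-1}$ for $j\ge1$. Then $\|\Psi_j\|_\infty\le CL2^{-j\alpha}$.

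Fix a smooth, even, compactly supported function $\tau$ equal to one on $[-1,1]$. Let $\kappa$ have Fourier transform $e^{|s|}\tau(s)$. This transform is Lipschitz with compact support, so $(1+|x|)\kappa(x)$ is square integrable. Hence $\kappa\in L^1(\R)$.

The Fourier transform of $\kappa_\ell*k_\ell$ is $\tau(\ell s)$. Convolution with $\kappa_\ell*k_\ell$ therefore leaves $\chi_\ell$ and $\chi_{2\ell}$ unchanged. With $\ell=2^{-j}$, it follows that $\Psi_j=\Psi_j*\kappa_\ell^{\otimes2}*k_\ell^{\otimes2}$. Since $k$ is even, Lemma~\ref{lem:smooth} gives
\[
\Big|\int\Psi_j\,d\nu\Big|\le\|\Psi_j\|_\infty\,\|\kappa\|_{L^1}^2\,\|\nu*k_\ell^{\otimes2}\|_{L^1}\le CL\delta\,2^{j(1-\alpha)}.
\]
Let $n\ge0$ be the smallest integer with $2^{-n}\le\delta$, so that $2^n\le2/\delta$. Writing $\Phi=(\Phi-\Phi_n)+\sum_{j\le n}\Psi_j$ yields
\[
\Big|\int\Phi\,d\nu\Big|\le CL\Big(2^{-n\alpha}+\delta\sum_{j=0}^n2^{j(1-\alpha)}\Big).
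\]
Both bounds follow.
\end{proof}

\begin{lemma}[Changing coordinates]\label{lem:coordinates}
For each $h\in\cW_\alpha$, there is a function $\Phi$ on $\R^2$, with supremum norm and $\alpha$-H\"older constant at most $C$, such that
\[
r\,h(P)=w_0w_1\,\Phi(a_1,a_0)\qquad\text{for all }P\in[0,1]^2 .
\]
\end{lemma}

\begin{proof}
We have $r=2w_0w_1(a_0+a_1)$. On the range of $a=(a_1,a_0)$, set $\Phi(0)=0$, and set $\Phi(a)=2(a_0+a_1)h(P(a))$ otherwise. The identity then holds, and $|\Phi|\le4$.

Take two points $a$ and $a'$ in the range, and let $\varepsilon=|a-a'|_1\le4$. If one of them is zero, or if they have opposite signs, then
\[
|\Phi(a)-\Phi(a')|\le2(|a|_1+|a'|_1)=2\varepsilon.
\]
Otherwise put $s=|a_0+a_1|\in(0,2]$. Using $w_0'a_0'=w_1'a_1'$ in \eqref{eq:inverse}, we find
\[
w_1-w_1'=\frac{w_0'(a_0-a_0')-w_1'(a_1-a_1')}{a_0+a_1}.
\]
Thus $|w_1-w_1'|\le\varepsilon/s$, and $|P-P'|_\infty\le2\varepsilon/s+\varepsilon\le4\varepsilon/s$. It follows that
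\[
|\Phi(a)-\Phi(a')|\le2s(4\varepsilon/s)^\alpha+2\varepsilon\le C\varepsilon^\alpha .
\]
Extend $\Phi$ to $\R^2$ by $x\mapsto\inf_a\{\Phi(a)+C|x-a|_1^\alpha\}$, and truncate the extension at $\pm4$.
\end{proof}

By Lemma~\ref{lem:coordinates}, in every structure,
\[
\E[r\,h(P)]=\int\Phi\,d\rho_{1,1},\qquad
\E[\Delta\,r\,h(P)]=\int\Phi\,d\rho_{y,1}-\int\Phi\,d\rho_{1,y}.
\]
Apply Lemma~\ref{lem:holder} to each of the three integrals. This gives $R_{\alpha,T}\le C_\alpha\delta^\alpha$ for $\alpha<1$ and $R_{1,T}\le C\delta\log(e/\delta)$, which completes the proof of Proposition~\ref{prop:main}(b).

\end{document}
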